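# Hilbert-space rates without a strongly convex kernel: extragradient schemes for non-Lipschitz variational inequalities in UMD spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the UMD Banach spaces in which monotone variational inequalities with bounded, not necessarily Lipschitz, operators can be solved as fast as in a Hilbert space. A deterministic method can reach a gap of order $N^{-1/2}$ on the unit ball with $N$ operator evaluations if and only if the space has weak cotype 2. In such UMD spaces, extragradient schemes with an Armijo line search attain the Hilbert-space rates for all Hölder monotone operators, and for Hölder pseudo-monotone operators when a solution exists. We construct a UMD space of weak cotype 2 with no bounded strongly convex function on its unit ball. Thus the standing hypothesis of Bregman extragradient methods is not necessary for these rates. Only operator evaluations are counted, and no bound on the arithmetic cost is claimed.

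**MSC:** 65K15; 47J20; 46B07; 90C60

**Keywords:** Variational inequalities; Extragradient method; Pseudo-monotone; Oracle complexity; Weak cotype 2; UMD space

## 1 Introduction

Let $E$ be a real Banach space with closed unit ball $B_E$, let $C\subseteq B_E$ be nonempty, closed and convex, and let $A:C\to E^*$. The *variational inequality (VI)* asks for $x^\dagger\in C$ with

$$\langle Ax^\dagger,u-x^\dagger\rangle\ge0,\quad\forall u\in C.\tag{1.1}$$

The operator is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ on $C$, and *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. Accuracy is measured in these two cases by

$$\operatorname{Gap}(x)=\sup_{u\in C}\langle Au,x-u\rangle\quad\text{and}\quad\operatorname{Res}(x)=\sup_{u\in C}\langle Ax,x-u\rangle .$$

We consider operators which, for some $L>0$ and $\nu\in[0,1]$, satisfy

$$\|Ax-Ay\|\le L\|x-y\|^\nu,\quad\forall x\ne y\text{ in }C.\tag{1.2}$$

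For $\nu=0$ this only says that $A$ is bounded.

Korpelevich's extragradient method [10] and its half-space variant [3] rely on Euclidean projections. Nemirovski [14] replaced these by Bregman projections $\Pi$ generated by a convex function $f$, the *kernel*. For pseudo-monotone non-Lipschitz operators on reflexive spaces, Jolaoso and Aphane [8] studied the iteration

$$y_n=\Pi_C\nabla f^*(\nabla f(x_n)-\alpha_nAx_n),\qquad x_{n+1}=\Pi_{T_n}\nabla f^*(\nabla f(x_n)-\alpha_nAy_n),$$

where $T_n$ is a half-space and $\alpha_n$ comes from an Armijo search. As is customary, they require $f$ to be strongly convex and bounded on bounded sets.

This requirement restricts the space. A UMD space carries such a function exactly when it has cotype 2 (see [17] and Lemma 2.5). In return, a strongly convex kernel transfers to $E$ the Hilbert-space guarantee

$$\operatorname{Gap}=O\big(LN^{-(1+\nu)/2}\big)\tag{1.3}$$

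after $N$ evaluations of a monotone operator [14, 22]. The Euclidean guarantee for pseudo-monotone operators is $\operatorname{Res}=O(LN^{-\nu/2})$ [4]. This raises the following question.

*In which Banach spaces are these rates attainable, and is a strongly convex kernel needed for them?*

Earlier results suggest that it is needed. Bregman methods are optimal for convex minimization on $\ell_p$ balls [6, 16], and they are optimal up to logarithms for online convex optimization in every geometry [20]. Sridharan [21] bounded offline complexity from below by a fat-shattering dimension and deduced near-optimality for a large class of offline problems. Faster methods were recently found when the feasible set and the operator are measured in different norms [1, 12]. None of these results settles the question, which concerns a single norm and allows only constant factors.

We answer it for UMD spaces, a class containing the reflexive Lebesgue, Sobolev and Schatten spaces. The relevant property is the *weak cotype 2* of Milman and Pisier [13]: every finite-dimensional subspace contains a uniformly Euclidean subspace of proportional dimension.

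1. In a UMD space of weak cotype 2, both rates are attained for every $\nu$ (Theorems 3.8 and 3.10). In the pseudo-monotone case we assume that a solution exists.
2. In any Banach space, if deterministic methods attain (1.3) for $\nu=0$ on $B_E$, then the space has weak cotype 2 (Theorem 3.11).
3. There is a UMD space of weak cotype 2 with no bounded strongly convex function on $B_E$ (Theorem 4.2).

Our schemes replace the kernel by a centre of a localization set. This centre is defined by a recursion, and we do not claim that it can be computed efficiently.

## 2 Preliminaries

Throughout, $\xi_i$ are independent standard Gaussian variables and $\epsilon_i$ are independent random signs. For a linear map $w:\ell_2^N\to E$, put

$$\ell(w)=\mathbb E\Big\|\sum_i\xi_iwe_i\Big\|,\qquad S(w)=\Big(\sum_i\|we_i\|^2\Big)^{1/2},\qquad a_k(w)=\min_P\|w(I-P)\|,$$

where $P$ ranges over orthogonal projections of rank less than $k$. We use the standard inequalities $\ell(wU)\le\|U\|\ell(w)$, for maps $U$ between Euclidean spaces, and $\|w\|\le2\ell(w)$.

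**Definition 2.1** ([13, 18]) The space $E$ has *weak cotype 2* if there is $c\ge1$ such that

$$a_k(w)\le c\,\ell(w)/\sqrt k\quad\text{for all }N,\ k\text{ and }w:\ell_2^N\to E.\tag{2.1}$$

It has *cotype 2* if $(\sum\|x_i\|^2)^{1/2}\le c\,\mathbb E\|\sum\epsilon_ix_i\|$ for some $c$ and all finite families. Cotype 2 implies weak cotype 2.

The space is *UMD* if $E$-valued martingale difference sequences are unconditional in $L^2(E)$ with a uniform constant.

**Lemma 2.2** (see [7, Chaps. 4 and 7])

(i) *A UMD space is reflexive and has finite cotype, so its Gaussian and Rademacher sums are comparable. Hence there is $\beta$ such that every finite martingale $(z_t)$ in $B_E$, independent of $(\xi_t)$, satisfies $\mathbb E\|\sum_t\xi_t(z_t-z_{t-1})\|\le\beta$.*

(ii) *For $1<q<\infty$, $\ell_q$ is UMD. The property passes, with control of constants, to closed subspaces, quotients, finite direct sums and $\ell_q$-sums.*

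(iii) *In a Banach lattice of finite cotype, $\mathbb E\|\sum\epsilon_ix_i\|$ is at most a constant times $\|(\sum|x_i|^2)^{1/2}\|$.*

The next lemma is the separation theorem in $\mathbb R^m$.

**Lemma 2.3** *Let $C$ be weakly compact and convex, and let $\varphi_1,\dots,\varphi_m$ be continuous affine functions with $\max_i\varphi_i>0$ on $C$. Then some convex combination of them is positive on $C$.*

For a real matrix $X$, let $s_1(X)\ge s_2(X)\ge\cdots$ be its singular values and $\|X\|_{HS}$ its Hilbert–Schmidt norm. Recall that $s_{i+j-1}(X+Y)\le s_i(X)+s_j(Y)$. For square $X$ we have $\sum_t|X_{tt}|\le\sum_js_j(X)$ and

$$|\det(I+X)|\le\prod_j(1+s_j(X)),\qquad|\det(I+X)|\le\exp\big(\operatorname{tr}X+\tfrac12\|X\|_{HS}^2\big).\tag{2.2}$$

The first bound is Weyl's. The second follows by applying $\lambda\le e^{\lambda-1}$ to the eigenvalues of $(I+X)^T(I+X)$.

**Lemma 2.4** *Assume (2.1). If $g_1,\dots,g_m\in B_{E^*}$ and $M=(\langle g_s,we_t\rangle)_{s,t}$, then $s_k(M)\le2c\sqrt m\,\ell(w)/k$ for all $k$.*

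*Proof* Let $j=\lceil k/2\rceil$ and let $P$ attain $a_j(w)$. Each row of $M(I-P)$ has length at most $a_j(w)$, and $s_j(MP)=0$. Hence $s_k(M)\le s_j(M(I-P))\le\sqrt{m/j}\,a_j(w)$. □

**Lemma 2.5** (cf. [17]) *Suppose that $f:B_E\to\mathbb R$ is bounded and strongly convex, so that for some $\mu>0$ we have $\frac12f(x+h)+\frac12f(x-h)\ge f(x)+\mu\|h\|^2$ whenever $x\pm h\in B_E$. Then $E$ has cotype 2.*

*Proof* Let $\mathbb E\|\sum\epsilon_ix_i\|\le\frac14$, so that each $\|x_i\|\le\frac14$. Stop the partial sums when their norm first exceeds $\frac12$. The stopped sums stay in $B_E$, and by Doob's inequality stopping occurs with probability at most $\frac12$. Hence $\sup f-f(0)\ge\frac\mu2\sum\|x_i\|^2$. Homogeneity finishes the proof. □

## 3 Main results

Up to and including Theorem 3.10, we work under the following conditions:

- (A1) $E$ is a UMD space of weak cotype 2, with constants $\beta$ and $c$ as above;
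- (A2) $C\subseteq B_E$ is nonempty, closed and convex;
- (A3) $A:C\to E^*$ satisfies (1.2).

The constants $K_1,K_2,K_3$ below depend only on $\beta$ and $c$.

Fix $\varepsilon>0$ and write $H(g,x)=\{u:\langle g,x-u\rangle\ge\varepsilon\}$. Let $\mathcal R_0$ be the family of nonempty closed convex subsets of $C$. Let $\mathcal R_{n+1}$ consist of those $D\in\mathcal R_0$ for which

$$\text{for every }x\in C\text{ there is }g\in B_{E^*}\text{ with }D\cap H(g,x)\in\mathcal R_n.$$

By induction, each $\mathcal R_n$ is closed under passing to larger members of $\mathcal R_0$. Hence $\mathcal R_{n+1}\subseteq\mathcal R_n$. The *$\varepsilon$-depth* of $D$ is $\sup\{n:D\in\mathcal R_n\}$, and the empty set has depth $-1$.

If a nonempty $D$ has finite depth, there is $x\in C$ such that $D\cap H(g,x)$ has smaller depth for every $g\in B_{E^*}$. We call $x$ an *$\varepsilon$-centre* of $D$. Proposition 3.7 shows that centres always exist. Nonunique choices below are made by a fixed rule.

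**Algorithm 3.1**

**Step 0:** Choose $r>0$ and $\gamma>0$. Put $C_1=C$, $\alpha_0=\gamma$ and $n=1$.

**Step 1:** Let $x_n$ be an $(r/3)$-centre of $C_n$. Compute

$$y_n\in\operatorname*{argmin}_{y\in C}\big\{\alpha_n\langle Ax_n,y\rangle+\tfrac12\|y-x_n\|^2\big\},\tag{3.1}$$

where $\alpha_n$ is the first of $\alpha_{n-1},\alpha_{n-1}/2,\alpha_{n-1}/4,\dots$ for which

$$\alpha_n\|Ax_n-Ay_n\|\le\tfrac12\max\{\|x_n-y_n\|,r\}.\tag{3.2}$$

**Step 2:** Put $C_{n+1}=\{u\in C_n:\alpha_n\langle Ay_n,y_n-u\rangle\ge r^2\}$. If this set is nonempty, increase $n$ by one and go to Step 1.

**Step 3:** Choose convex weights $\lambda_1,\dots,\lambda_n$ with

$$\sum_i\lambda_i\langle Ay_i,y_i-u\rangle\le r^2/\alpha_n,\quad\forall u\in C,\tag{3.3}$$

and return $\bar y=\sum_i\lambda_iy_i$.

*Remark 3.2* The use of extragradient steps to produce deep cuts follows the Euclidean method SP-VI of [12], whose centre is the Steiner point. Inequality (3.3) is an accuracy certificate in the sense of [15], and the depth is modelled on Littlestone's mistake bound [11]. The new ingredient is the bound on the depth in Proposition 3.7.

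**Lemma 3.3** *The line search terminates, and $\alpha_n\ge\alpha_*:=\min\{\gamma,r^{1-\nu}/(4L)\}$. The whole run makes at most $\log_2(\gamma/\alpha_*)$ halvings, and none if $\gamma\le r^{1-\nu}/(2L)$.*

*Proof* The minimum in (3.1) exists by reflexivity. Put $\rho=\max\{\|x_n-y_n\|,r\}$. For a trial step $\alpha\le r^{1-\nu}/(2L)$, the left side of (3.2) is at most $\frac12r^{1-\nu}\rho^\nu\le\frac12\rho$. Such a step is therefore accepted, and all assertions follow. □

**Lemma 3.4** *Let $s=\|x_n-y_n\|$ and $\rho=\max\{s,r\}$. Then $\operatorname{Res}(y_n)\le3\rho/\alpha_n$. Moreover, there is $g\in B_{E^*}$ such that $\langle g,x_n-u\rangle\ge r/3$ for every $u\in C$ satisfying either*

(a) *$\alpha_n\langle Ay_n,y_n-u\rangle\ge r^2$, or*

(b) *$\langle Ay_n,y_n-u\rangle\ge0$ and $s>r$.*

*Proof* Optimality in (3.1) gives $j\in E^*$ with $\|j\|=s$, $\langle j,x_n-y_n\rangle=s^2$ and $\langle\alpha_nAx_n-j,u-y_n\rangle\ge0$ on $C$. Put $v=j+\alpha_n(Ay_n-Ax_n)$. Then $\|v\|\le3\rho/2$ by (3.2), and

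$$\alpha_n\langle Ay_n,y_n-u\rangle\le\langle v,y_n-u\rangle,\quad\forall u\in C.$$

Since $\|y_n-u\|\le2$, this bounds the residual. Also $\langle v,x_n-y_n\rangle\ge s^2-\rho^2/2$. In either case (a) or (b), addition gives $\langle v,x_n-u\rangle\ge\rho^2/2$. Take $g=2v/(3\rho)$. □

We now estimate the depth. The first step shows that weak cotype 2 gives the full cotype 2 inequality for maps of small operator norm.

**Lemma 3.5** *Every $w:\ell_2^N\to E$ satisfies $S(w)\le K_1(\ell(w)+N^{1/8}\|w\|)$. Only (2.1) is needed for this.*

*Proof* Assume $w\ne0$. Put $x_i=we_i$ and $T=\lceil3N^{1/8}\rceil$.

*Claim 1.* Let $Z$ be a random vector in the span of the $x_i$ with $\mathbb E\langle g,Z\rangle^2\le\|w\|^2$ for all $g\in B_{E^*}$. Let $Z_1,\dots,Z_T$ be independent copies, and put $Z'=T^{-1/2}\sum_i\xi_iZ_i$ with fresh Gaussians. Then

$$\mathbb E\|Z\|\le4c\,\mathbb E\|Z'\|+T\|w\|.\tag{3.4}$$

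To see this, let $g_i$ be a norming functional of $Z_i$, chosen on the finite-dimensional span as a Borel function of $Z_i$. The matrix $(\langle g_i,Z_j\rangle)$ has diagonal entries $\|Z_i\|$. By independence, its off-diagonal part $R$ satisfies $\mathbb E\|R\|_{HS}\le T\|w\|$.

Apply Lemma 2.4 with $m=k$ to the principal submatrix belonging to the $k$ largest diagonal entries. The $k$th largest of the $\|Z_i\|$ is then at most

$$2ck^{-1/2}\,\mathbb E_\xi\Big\|\sum_i\xi_iZ_i\Big\|+\|R\|_{HS}.$$

Averaging over $k\le T$ and taking expectations gives (3.4).

*Claim 2.* Put $p_i=\frac12(1/N+\|x_i\|^2/S(w)^2)$. Let $J$ have law $(p_i)$, and let $Z^{(0)}=\xi x_J/\sqrt{p_J}$ with an independent Gaussian $\xi$. Define $Z^{(k+1)}=(Z^{(k)})'$. Then

$$\mathbb E\|Z^{(0)}\|\ge S(w)/2,\qquad\mathbb E\|Z^{(16)}\|\le2\ell(w).$$

The first bound follows from $\sum_i\sqrt{p_i}\|x_i\|\ge S(w)/\sqrt2$.

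For the second, expand $Z^{(16)}=\sum_l\omega_lZ_l^{(0)}$ into $T^{16}$ independent copies of $Z^{(0)}$, with indices $J_l$. The weights are independent of these copies, and each is $T^{-8}$ times a product of 16 independent Gaussians. Thus

$$\mathbb E\sum_l\omega_l^2=1,\qquad\mathbb E\sum_l\omega_l^4=(3/T)^{16}\le N^{-2}.$$

Given the weights and indices, $Z^{(16)}$ is distributed as $\sum_i\sqrt{V_i}\,\xi_ix_i$, where $V_i=p_i^{-1}\sum_{l:J_l=i}\omega_l^2$. Given only the weights, $V_i$ has mean $\sum\omega_l^2$ and variance at most $2N\sum\omega_l^4$. Hence $\mathbb E\max_iV_i\le1+\sqrt2$, and

$$\mathbb E\|Z^{(16)}\|\le\ell(w)\,\mathbb E\max_i\sqrt{V_i}\le2\ell(w).$$

Finally, every $Z^{(k)}$ has covariance $\sum_ix_i\otimes x_i$, so (3.4) applies to each of them. Sixteen applications give $S(w)/2\le(4c)^{16}(2\ell(w)+T\|w\|)$. □

Lemma 2.4 alone bounds the trace of an $N\times N$ matrix $M$ by a multiple of $\sqrt N(1+\log N)\ell(w)$. The next lemma removes the logarithm for nearly triangular matrices. Its determinant step is a finite-dimensional form of an idea used by Kalton [9] for quasinilpotent operators.

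**Lemma 3.6** *Let $w:\ell_2^N\to E$, $g_1,\dots,g_N\in B_{E^*}$ and $M=(\langle g_s,we_t\rangle)_{s,t}$. Let $\Delta$ be the part of $M$ with $s\le t$. Then*

$$|\operatorname{tr}M|\le K_2\big(\sqrt N\,\ell(w)+N^{1/8}\|\Delta\|_{HS}\big).$$

*Proof* Assume $w\ne0$. Let $k=\lceil N^{1/4}\rceil$ and let $P$ attain $a_k(w)$. By Lemma 3.5 and (2.1),

$$|\operatorname{tr}M(I-P)|\le\sqrt N\,S(w(I-P))\le K_1(1+c)\sqrt N\,\ell(w).\tag{3.5}$$

Put $\Lambda=2c\sqrt N\,\ell(w)+\sqrt k\|\Delta\|_{HS}$. It remains to show that $|\operatorname{tr}MP|\le10\Lambda$.

The matrix $V=M-\Delta$ is strictly triangular. Write $V=MP+R$, where $R=M(I-P)-\Delta$. Then $\|R\|_{HS}\le\Lambda/\sqrt k$. Split $R=R_1+R_2$, where $R_1$ carries the $k$ largest singular values. We obtain

$$\sum_js_j(R_1)\le\Lambda,\qquad\|R_2\|\le\Lambda/k,\qquad\|R_2\|_{HS}\le\Lambda/\sqrt k.$$

Lemma 2.4 gives $s_j(MP)\le\Lambda/j$. Therefore $W=MP+R_1$ has rank at most $2k$ and satisfies $s_j(W)\le4\Lambda/j$.

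Let $\tau=\pm k/(2\Lambda)$, so that $\|(I+\tau R_2)^{-1}\|\le2$. By (2.2),

$$
\begin{aligned}
1=\det(I+\tau V)&=\det(I+\tau R_2)\det\big(I+\tau(I+\tau R_2)^{-1}W\big)\\
&\le e^{\tau\operatorname{tr}R_2+k/8}\prod_{j=1}^{2k}\Big(1+\frac{4k}j\Big).
\end{aligned}
$$

The product equals $\binom{6k}{2k}\le2^{6k}$. Using both signs of $\tau$ gives $|\operatorname{tr}R_2|\le9\Lambda$. Since $\operatorname{tr}V=0$ and $|\operatorname{tr}R_1|\le\Lambda$, we get $|\operatorname{tr}MP|\le10\Lambda$. □

**Proposition 3.7** *The $\varepsilon$-depth of $C$ is at most $K_3/\varepsilon^2$.*

*Proof* Let $C\in\mathcal R_N$ with $N\ge1$. We first construct a random sequence of cuts.

Suppose that $D\in\mathcal R_{n+1}$. For each $x\in C$ choose $g_x$ as in the definition, and put $b_x=\langle g_x,x\rangle-\varepsilon\le1$. The weakly open sets $\{u:\langle g_x,u\rangle-b_x>\varepsilon/2\}$ cover the weakly compact set $C$. Take a finite subcover and apply Lemma 2.3. This gives a finitely supported random pair $(g,b)$ such that $D\cap\{u:\langle g,u\rangle\le b\}\in\mathcal R_n$ always, and

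$$\mathbb E(\langle g,u\rangle-b)\ge\varepsilon/2,\quad\forall u\in C.\tag{3.6}$$

Starting from $C$, draw $N$ such pairs $(g_t,b_t)$ in succession, each for the set left by the previous cuts. Choose a point $z$ in the final set. Then

$$h_t:=b_t-\langle g_t,z\rangle\in[0,2].$$

Let $\mathbb E_t$ denote expectation given the first $t$ pairs, and put $z_t=\mathbb E_tz\in C$. Define a random map by $we_t=z_{t-1}-z_t$, and define $M$ and $\Delta$ as in Lemma 3.6. Lemma 2.2(i) gives $\mathbb E\,\ell(w)\le\beta$. Applying (3.6) conditionally with $u=z_{t-1}$, we find

$$\mathbb E\operatorname{tr}M=\sum_t\mathbb E(\langle g_t,z_{t-1}\rangle-b_t)+\sum_t\mathbb Eh_t\ge\frac{N\varepsilon}2+\sum_t\mathbb Eh_t.\tag{3.7}$$

By Lemma 2.4,

$$\mathbb E\sum_t|M_{tt}|\le\Gamma:=2c\beta\sqrt N(1+\log N).$$

In particular, (3.7) gives $\sum_t\mathbb Eh_t\le\Gamma$.

The sign of $h_t$ now forces $M$ to be nearly triangular. For $t>s$ we have $M_{st}=\mathbb E_th_s-\mathbb E_{t-1}h_s$. Orthogonality of martingale differences gives

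$$\mathbb E\sum_{t>s}M_{st}^2\le\mathbb Eh_s^2\le2\,\mathbb Eh_s.$$

Also $|M_{tt}|\le2$. Hence $\mathbb E\|\Delta\|_{HS}^2\le4\Gamma$. Lemma 3.6 and (3.7) yield

$$N\varepsilon/2\le K_2\big(\beta\sqrt N+2N^{1/8}\sqrt\Gamma\big).$$

The last term is of order $N^{3/8}\sqrt{1+\log N}$, so the right side is at most a constant times $\sqrt N$. Thus $N\le K_3/\varepsilon^2$. □

**Theorem 3.8** *Under (A1)–(A3), Algorithm 3.1 stops after at most $9K_3/r^2+1$ iterations. If $A$ is monotone, then*

$$\operatorname{Gap}(\bar y)\le\max\{r^2/\gamma,\ 4Lr^{1+\nu}\}.$$

*If $A$ is a selection of subgradients of a convex function $F$, the same bound holds for $F(\bar y)-\inf_CF$.*

*Proof* By Lemma 3.4(a) and the definition of a centre, each iteration lowers the $(r/3)$-depth of $C_n$. Proposition 3.7 therefore bounds the number of iterations.

When $C_{n+1}=\emptyset$, apply Lemma 2.3 to the functions $r^2/\alpha_i-\langle Ay_i,y_i-u\rangle$. Since the steps do not increase, this gives weights satisfying (3.3).

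Monotonicity gives $\langle Au,y_i-u\rangle\le\langle Ay_i,y_i-u\rangle$, and convexity gives $F(y_i)-F(u)\le\langle Ay_i,y_i-u\rangle$. Average these inequalities and use Lemma 3.3. □

For pseudo-monotone operators we use cuts that retain every solution.

**Algorithm 3.9**

**Steps 0 and 1:** As in Algorithm 3.1.

**Step 2:** If $\|x_n-y_n\|\le r$, return $y_n$. Otherwise put $C_{n+1}=\{u\in C_n:\langle Ay_n,y_n-u\rangle\ge0\}$, increase $n$ by one and go to Step 1.

**Theorem 3.10** *Assume (A1)–(A3). Let $A$ be pseudo-monotone, and let (1.1) have a solution. Then Algorithm 3.9 stops after at most $9K_3/r^2+1$ iterations, and its output satisfies*

$$\operatorname{Res}(y_n)\le\max\{3r/\gamma,\ 12Lr^\nu\}.$$

*Proof* A solution $x^\dagger$ satisfies $\langle Ay,y-x^\dagger\rangle\ge0$ on $C$, so it belongs to every $C_n$. The depth of $C_n$ is therefore nonnegative. By Lemma 3.4(b), it decreases in every iteration that does not stop. At the last iteration $\rho=r$, and Lemmas 3.3 and 3.4 give the bound. □

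Given $N\ge4$, choose

$$r^2=36K_3/N,\qquad\gamma=r^{1-\nu}/(2L).\tag{3.8}$$

Both algorithms then use at most $N$ evaluations. They give $\operatorname{Gap}=O(LN^{-(1+\nu)/2})$ and $\operatorname{Res}=O(LN^{-\nu/2})$, respectively.

We turn to the converse. An *$N$-step method* is any deterministic rule that makes at most $N$ adaptive oracle calls and then returns a point of $C$.

**Theorem 3.11** *For a UMD space $E$, the following are equivalent.*

(i) *$E$ has weak cotype 2.*

(ii) *There is $K$ such that, for all $C$ as in (A2), $\nu\in[0,1]$, $L>0$ and $N\ge4$, some $N$-step method achieves $\operatorname{Gap}\le KLN^{-(1+\nu)/2}$ for every monotone operator satisfying (1.2).*

(iii) *Statement (ii) holds for $C=B_E$, $\nu=0$ and continuous monotone operators.*

(iv) *There is $K$ such that, for all $N\ge4$, some $N$-step method using values and subgradients minimizes every convex 1-Lipschitz $F:E\to\mathbb R$ over $B_E$ to accuracy $KN^{-1/2}$.*

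*Each of (iii) and (iv) implies (i) in every Banach space.*

*Proof* Theorem 3.8 and (3.8) show that (i) implies (ii) and (iv). Clearly (ii) implies (iii). Now let $E$ be any Banach space satisfying (iii) or (iv). For $g_1,\dots,g_n\in B_{E^*}$, write $Gx=(\langle g_i,x\rangle)_{i\le n}$.

*Claim 1.* If $G(B_E)\supseteq[-\theta,\theta]^n$, then $\theta\le K'/\sqrt n$, where $K'=\max\{2,5K\}$.

We use the resisting oracle of [16], as in [6, 21]. Since $\theta\le1$, we may assume $n\ge5$. Run the method with $N=n-1$. Call its queries $x_1,\dots,x_{n-1}$ and its output $x_n$.

At $x_t$, choose an unused index $i$ maximizing $|\langle g_i,x_t\rangle|$. Put $f_t=\pm g_i$, with the sign making $\langle f_t,x_t\rangle\ge0$. For a small $\delta>0$ fixed in advance, define

$$F(x)=\mathbb E\max_{t\le n}\big(\langle f_t,x\rangle-2t\delta+\delta U_t\big),$$

where the $U_t$ are independent and uniform on $[0,1]$. This function is convex, continuously differentiable and 1-Lipschitz. So $A=\nabla F$ is continuous and monotone, and satisfies (1.2) with $\nu=0$ and $L=2$. Near $x_t$, terms with index greater than $t$ never attain the maximum. The oracle can therefore answer at $x_t$ before those terms are chosen.

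Take $z\in B_E$ with $\langle f_t,z\rangle=-\theta$ for all $t$, and put $y=(x_n+z)/2$. Then $F(z)\le-\theta$, $F(x_n)\ge-2n\delta$ and $F(y)\ge-\theta/2-2n\delta$. Moreover,

$$\operatorname{Gap}(x_n)\ge\langle Ay,x_n-y\rangle=\langle Ay,y-z\rangle\ge F(y)-F(z).$$

Both errors are thus at least $\theta/2-2n\delta$. As $\delta$ is arbitrary, $\theta\le4K/\sqrt{n-1}\le K'/\sqrt n$.

*Claim 2.* We have $\operatorname{vol}G(B_E)\le(D/\sqrt n)^n$, where $D=12eK'$.

The argument is a volume form of the Sauer–Shelah lemma, in the spirit of [19]. Let $Q$ be the closure of $G(B_E)$, and put $\eta=3K'/\sqrt n$. For a compact convex set $Y$, each fibre in direction $e_i$ is an interval, so

$$\operatorname{vol}Y\le\operatorname{vol}\big(Y\cap(Y-\eta e_i)\big)+\eta\operatorname{vol}(\text{projection of }Y\text{ along }e_i).$$

Starting from $Q$, apply this to all terms successively for $i=1,\dots,n$. The result is

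$$\operatorname{vol}Q\le\sum_{J\subseteq\{1,\dots,n\}}\eta^{n-|J|}\operatorname{vol}Q_J,\qquad Q_J+[0,\eta]^J\subseteq P_JQ.$$

Here $P_J$ is the coordinate projection, and a point has zero-dimensional volume 1. If $Q_J\ne\emptyset$, symmetry and convexity give $P_JQ\supseteq[-\eta/2,\eta/2]^J$. Claim 1, applied to slightly smaller cubes, then forces $|J|<n/2$. By induction on $n$ and the inequality $(n/s)^s\le e^n$,

$$\operatorname{vol}Q\le\sum_{s<n/2}\binom ns\Big(\frac{3K'}{\sqrt n}\Big)^{n-s}\Big(\frac D{\sqrt s}\Big)^s\le\Big(\frac{12eK'D}n\Big)^{n/2}=\Big(\frac D{\sqrt n}\Big)^n,$$

where $(D/\sqrt s)^s$ is read as 1 for $s=0$.

*Claim 3.* $E$ has weak cotype 2.

Let $a_k(w)>a>0$ and $n=\lceil k/2\rceil$. Choose successively orthonormal vectors $h_1,\dots,h_n$ and functionals $g_j\in B_{E^*}$ with

$$\langle g_j,wh_j\rangle>a,\qquad\langle g_i,wh_j\rangle=0\quad(i<j).$$

This is possible because each $h_j$ is subject to fewer than $k$ linear constraints.

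The set $\{t\in\mathbb R^n:\|\sum t_jwh_j\|\le2\ell(w)\}$ has Gaussian measure at least $\frac12$, and hence volume at least 1. Its image under the triangular matrix $(\langle g_i,wh_j\rangle)$ has volume at least $a^n$ and lies in $2\ell(w)G(B_E)$. Claim 2 gives $a\le2D\ell(w)/\sqrt n$, which proves (2.1). □

*Remark 3.12*

(i) Sufficiency needs some hypothesis beyond weak cotype 2. The space $\ell_1$ has cotype 2, but suitable $G$ map its unit ball onto $[-1,1]^n$, so Claim 1 excludes the rate.

(ii) Necessity is proved from the non-Lipschitz case $\nu=0$. We do not assert that (1.3) for a single $\nu>0$ implies weak cotype 2.

## 4 An illustration

Spaces of weak cotype 2 without cotype 2 are known from Tsirelson-type constructions [2, 13]. We need one that is also UMD, so we give a direct construction.

*Example 4.1* Fix $1<p<2$. In this example and the next theorem, $\lesssim$ hides constants depending only on $p$. Put $n_0=1$ and $n_b=2^{2^b}$ for $b\ge1$. For $y\in\ell_4$ and a scalar sequence $\eta$, define

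$$|y|_b=\inf\big\{\|y'\|_2+n_{b-1}^{-1/4}\|y''\|_{4/3}+n_b^{1/4}\|y'''\|_4:\ y=y'+y''+y'''\big\},$$

$$\|\eta\|_{[b]}^2=\|\eta\|_2^2+\Big(\sum_{a\le b}|\eta_a|^p\Big)^{2/p}.$$

Let $E_p$ be the Banach lattice of arrays $x=(x_a)_{a\ge1}$, with rows $x_a\in\ell_4$, for which

$$\|x\|^2=\sum_{b\ge1}\big\|(|x_a|_b)_a\big\|_{[b]}^2<\infty.$$

**Theorem 4.2** *The space $E_p$ is UMD and has weak cotype 2, but not cotype 2. Consequently Theorems 3.8 and 3.10 apply to it, although its unit ball carries no bounded strongly convex function.*

*Proof* Each $(\ell_4,|\cdot|_b)$ is a quotient of $\ell_2\oplus_1\ell_{4/3}\oplus_1\ell_4$. The space $E_p$ is obtained from these by a fixed number of $\ell_2$-sums, $\ell_p$-sums and passages to closed subspaces. It is therefore UMD by Lemma 2.2(ii).

The norms $\|\cdot\|_{[b]}$ increase with $b$ and satisfy

$$\|\eta\|_{[b]}\le(1+|b-d|)\|\eta\|_{[d]},\qquad\sum_i\|\eta^i\|_{[b]}^2\le\Big\|\Big(\sum_i|\eta^i|^2\Big)^{1/2}\Big\|_{[b]}^2.\tag{4.1}$$

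The second inequality holds because $p\le2$.

Let $y^*$ be the decreasing rearrangement of $|y|$. The *position* of an entry is its index in $y^*$. Put

$$y_{(b)}=\Big(\sum_{n_{b-1}\le j<n_b}y^*(j)^2\Big)^{1/2},\quad\text{so that}\quad y^*(n_b)^2\le2y_{(b)}^2/n_b.\tag{4.2}$$

For an array $x$, write $x_{(b)}$ for the sequence $((x_a)_{(b)})_a$.

*Claim 1.* The quantity $\|x\|^2$ is comparable to $\sum_b\|x_{(b)}\|_{[b]}^2$.

If $y=y'+y''+y'''$, then

$$y^*(j)\le(y')^*(\lceil j/3\rceil)+(j/3)^{-3/4}\|y''\|_{4/3}+(j/3)^{-1/4}\|y'''\|_4.$$

Summing squares over $n_{b-1}\le j<n_b$ gives $y_{(b)}\lesssim|y|_b$.

Conversely, let $y^d$ be the part of $y$ with positions in $[n_{d-1},n_d)$. Hölder's inequality and (4.2) give

$$\|y^d\|_{4/3}\le n_d^{1/4}y_{(d)},\qquad\|y^d\|_4\lesssim n_{d-1}^{-1/4}(y_{(d-1)}+y_{(d)})\quad(d\ge2).$$

Use the first bound for $d\le b-2$, the second for $d\ge b+2$, and the $\ell_2$ norm otherwise. Since $n_{d+1}\ge4n_d$, we get $|y|_b\lesssim\sum_d2^{-|b-d|/2}y_{(d)}$. Now (4.1) and Young's convolution inequality prove the claim.

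*Claim 2.* $E_p$ has weak cotype 2.

Given $w$, form the array $\sigma=(\sum_j|we_j|^2)^{1/2}$. It is a constant multiple of $\mathbb E|\sum\xi_jwe_j|$, so $\|\sigma\|\lesssim\ell(w)$.

Let $T\ge5$ be an integer, and choose $m\ge2$ with $n_{m-1}<T\le n_m$. In each of the first $m+1$ rows, mark the coordinates whose position in $\sigma$ is less than $n_{m-2}$. At most $(m+1)(n_{m-2}-1)\le T$ coordinates are marked.

Suppose that $a_{2T}(w)>\theta>0$. We can successively choose orthonormal $h_1,\dots,h_T$ such that the arrays $x^i=wh_i$ vanish on the marked coordinates and satisfy $\|x^i\|>\theta$. Bessel's inequality gives $\sum_i|x^i|^2\le\sigma^2$ coordinatewise. We estimate one row at a time, omitting the row index.

First let $b\ge m+2$. The sum $\sum_i(x^i_{(b)})^2$ involves at most $Tn_b$ coordinates, which we divide into two groups.

- Coordinates whose position in $\sigma$ is less than $n_{b-2}$ account for at most $Tn_{b-2}\le n_{b-1}$ terms. Each term is at most $\sigma^*(n_{b-1})^2$, so by (4.2) they contribute at most $2\sigma_{(b-1)}^2$.
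- The others contribute at most the sum of $\sigma^*(j)^2$ over $n_{b-2}\le j<n_{b-2}+Tn_b$, and $n_{b-2}+Tn_b\le n_{b+1}$.

Hence, in every row,

$$\sum_i(x^i_{(b)})^2\le3\sigma_{(b-1)}^2+\sigma_{(b)}^2+\sigma_{(b+1)}^2.\tag{4.3}$$

Next consider all $b\le m+1$ together. In each of the first $m+1$ rows, the nonzero terms occupy at most $Tn_{m+1}$ coordinates, none of them marked. Since $n_{m-2}+Tn_{m+1}\le n_{m+2}$,

$$\sum_i\sum_{b\le m+1}(x^i_{(b)})^2\le\sum_{d=m-1}^{m+2}\sigma_{(d)}^2.\tag{4.4}$$

For these $b$, only the first $m+1$ rows enter the $\ell_p$ part of $\|\cdot\|_{[b]}$. The $\ell_2$ parts contribute in total at most $\sum_a\|\sigma_a\|_2^2\lesssim\|\sigma\|^2$.

Combining (4.1), (4.3), (4.4) and Claim 1, we obtain

$$T\theta^2\le\sum_i\|x^i\|^2\lesssim\|\sigma\|^2\lesssim\ell(w)^2.$$

This proves (2.1) for $k\ge10$. For smaller $k$, use $a_k(w)\le\|w\|\le2\ell(w)$.

*Claim 3.* $E_p$ does not have cotype 2.

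Let $m\ge2$ and $N=n_{2m}/n_m$. In row $a\le m$, divide the first $n_{m+a}$ coordinates into blocks of length $n_m$. Let $x^i_a$ equal $n_m^{-1/2}$ on one block and zero elsewhere, cycling through the blocks as $i=1,\dots,N$. All other rows are zero. The term $b=m$ in Claim 1 gives $\|x^i\|\gtrsim m^{1/p}$.

Row $a$ of $\sigma=(\sum_i|x^i|^2)^{1/2}$ is constant on $n_{m+a}$ coordinates and has $\ell_2$ norm $\sqrt N$. Thus $(\sigma_a)_{(b)}^2\le N\min\{1,n_b/n_{m+a}\}$, and this quantity vanishes for $b>m+a+1$. It follows that $\|\sigma_{(b)}\|_1\lesssim\sqrt N$, and that $\sigma_{(b)}=0$ for $b>2m+1$. Claim 1 and Lemma 2.2(iii) give

$$\mathbb E\Big\|\sum_i\epsilon_ix^i\Big\|\lesssim\sqrt{Nm},\qquad\Big(\sum_i\|x^i\|^2\Big)^{1/2}\gtrsim\sqrt N\,m^{1/p}.\tag{4.5}$$

The ratio is unbounded because $p<2$. The last assertion of the theorem follows from Lemma 2.5. □

The ratio in (4.5) is at least of order $(\log\log N)^{1/p-1/2}$. Up to the exponent, no example can do better.

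**Proposition 4.3** *In every space of weak cotype 2 there is $K$ such that $S(w)\le K\log\log(N+16)\,\ell(w)$ for all $w:\ell_2^N\to E$.*

*Proof* Let $\kappa(k)$ be the supremum of $S(w)/\ell(w)$ over nonzero maps of rank at most $k$. Then $\kappa(1)\le2$.

Suppose that $w$ has rank at most $k$, where $k\ge2$. Apply Carathéodory's theorem for cones to the pairs $(we_i\otimes we_i,\|we_i\|^2)$. It replaces $w$ by a map on $\ell_2^{k^2}$ with the same $S$, $\ell$ and operator norm. Lemma 3.5 then gives $S(w)\le K_1(\ell(w)+k^{1/4}\|w\|)$.

Apply this bound to $w(I-P)$, where $P$ attains $a_{\lceil\sqrt k\rceil}(w)$. We get $\kappa(k)\le\kappa(\lfloor\sqrt k\rfloor)+K_1(1+c)$, and iteration proves the result. □

*Remark 4.4* The dual of $E_p$ fails type 2. Type 2 can be tested on unit vectors (James; see [5]), so $N^{-1/2}\mathbb E\|\sum_{i\le N}\epsilon_ig_i\|$ is unbounded over $N$ and $g_i\in B_{E_p^*}$. This expectation is a lower bound for online linear regret on the unit ball [20]. Hence no online method has regret $O(\sqrt N)$ in $E_p$, although the offline rate is $O(N^{-1/2})$.

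## 5 Conclusion

Among UMD spaces, cotype 2 decides whether a bounded strongly convex kernel exists. Weak cotype 2 decides whether deterministic methods can solve bounded monotone variational inequalities at the Hilbert-space rate. The second class is strictly larger, and throughout it extragradient steps with localization also give the Hilbert-space rates for Hölder monotone and solvable pseudo-monotone problems. An efficiently computable centre, and a characterization outside the UMD class, remain open.
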